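# The stochastic EM algorithm in smooth unidentified models: Diffusion limit and stationary distribution

Claude

*Autonomous unpublished manuscript*

The stochastic EM algorithm generates a Markov chain on the parameter space. Nielsen (2000) proved that its stationary distribution is asymptotically normal when the parameter is identified and the distribution is tight on the scale $n^{-1/2}$. We consider smooth models, with a locally consistent M-step, in which the parameter values giving the true law of the observations form a manifold.

Started at the manifold and speeded up by the sample size $n$, the chain converges to a diffusion with an explicit generator, provided this diffusion does not explode. If the stationary distributions are also consistent for the manifold, the identified part of the parameter has a mixture of normal distributions as its limit. The mixing law is the invariant law of the diffusion, and the limit need not be normal. For a compact manifold, a stationary distribution conditioned on a fixed neighbourhood is within $O_P(n^{-1/2})$ of its limit for smooth test functions. This bound covers the identified case and assumes neither ergodicity, tightness nor consistency.

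*Keywords:* diffusion approximation; EM algorithm; incomplete observations; non-identifiability; stationary distribution

## 1. Introduction

When the E-step of the EM algorithm cannot be computed, the missing data can be simulated instead. One simulation per iteration gives the stochastic EM (StEM) algorithm of Celeux and Diebolt (1986). Its iterates keep fluctuating, so inference from them depends on knowing their distribution.

The basic result is Theorem 2 of Nielsen (2000). Let $\tilde\theta_n$ follow the stationary distribution, and let $\hat\theta_n$ be the maximum likelihood estimator. Suppose that the observed data information $I$ is non-singular, the chain is ergodic, and $\sqrt n(\tilde\theta_n-\hat\theta_n)$ is tight. Then, given the data,

$$\sqrt n(\tilde\theta_n-\hat\theta_n)\xrightarrow{\mathscr D}N\big(0,\,I^{-1}[\mathrm{Id}-(\mathrm{Id}+F)^{-1}]\big),\tag{1}$$

where $F$ is the fraction of missing information. Celeux and Diebolt (1993) had treated mixing proportions, and Wang and Robins (1998) studied related imputation estimators. Later work includes censored mixtures (Svensson and Sjöstedt-de Luna 2010) and imputation by importance resampling (Kim 2026). These limit theorems concern identified parameters. Mallik (2026) allows non-identifiability caused by a group action, but studies contraction of EM on the quotient space.

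Incomplete observation often destroys identifiability. In his Section 5.2, Nielsen linearizes the algorithm at the true value. This suggests a normal limit for the identified part of the parameter and a random walk for the rest. After order $n$ iterations, however, the unidentified part has moved a distance of order one, and the linearization no longer applies.

We extend (1) to this situation. Suppose that the law of the observations depends on $\theta$ through $\psi(\theta)$, and that a component $\mathcal M$ of the true level set of $\psi$ is a smooth manifold. Under the regularity assumptions of Section 2.3 we prove the following.

- On the time scale $n$ the chain follows a diffusion on $\mathcal M$, provided that diffusion does not explode (Theorem 1). Its generator (6) is given by the complete and missing information matrices and the third moments of the missing data score.
- If, in addition, the stationary distributions are consistent for $\mathcal M$, the estimator $\psi(\tilde\theta_n)$ is asymptotically a mixture of normals (Theorem 2(i)). It is asymptotically normal exactly when the complete data variance of $\psi$ is constant on $\mathcal M$ (Corollary 1).
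- If $\mathcal M$ is compact, the limit holds conditionally on a fixed neighbourhood of $\mathcal M$, at rate $O_P(n^{-1/2})$ for smooth test functions, for every stationary distribution that charges this neighbourhood (Theorem 2(ii)).

When $\mathcal M$ is a point, the last statement gives (1) with a rate, and tightness is replaced by the necessary condition of consistency. The cost is that we assume more smoothness than Nielsen does.

Diffusion limits along manifolds of equilibria are a known phenomenon; see Ethier and Nagylaki (1980) and Katzenberger (1991). They have been obtained for stochastic gradient methods (Li, Wang and Arora 2022; Shalova, Schlichting and Peletier 2024) and for the Metropolis algorithm on ridges (Beskos *et al.* 2018). Normal mixtures indexed by roots appear in constant step stochastic approximation (Li and Wu 2026). Our proofs use perturbed test functions (Kushner 1984) and the comparison of generators in stationarity (Braverman and Dai 2017). What is new, to our knowledge, is the limit theory for StEM, including the formula for the generator and the error bound.

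### 1.1. The StEM algorithm

The complete data $X_1,\dots,X_n$ are i.i.d. with density $f_{\theta_0}$, where $\theta_0$ lies in an open set $\Theta\subseteq\mathbb R^d$. Only a function $Y_i=y_i$ of each $X_i$ is observed. Given $\tilde\theta_n(k)=\theta$, an iteration has two steps.

*StE-step.* Draw independent $\tilde X_i\sim\mathscr L_\theta(X\mid Y=y_i)$, $i=1,\dots,n$.

*M-step.* Take $\tilde\theta_n(k+1)$ to be a measurably chosen maximizer of $\tilde\ell(\theta')=n^{-1}\sum_i\log f_{\theta'}(\tilde X_i)$.

Probability and expectation given the observations are written $\tilde P$ and $\tilde{\mathrm E}$.

### 1.2. Outline of paper

Section 2 collects tools and assumptions and defines the limiting diffusion. Section 3 analyses one iteration, proves the two theorems and works out two examples. Section 4 gives consequences for estimation, and Section 5 discusses the limits of the results.

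## 2. Preliminaries

### 2.1. Markov chains and diffusions

Our first tool lets us condition a stationary distribution on a set that is hard to leave.

**Lemma 1.** *Let $\pi$ be stationary for a kernel $P$. Suppose that $\pi(U)>0$ and that $P(\theta,U^c)\le\varepsilon$ for all $\theta\in U$. Then $\pi^U=\pi(\cdot\mid U)$ satisfies $|\int(P\kappa-\kappa)\,d\pi^U|\le2\varepsilon\sup|\kappa|$ for every bounded measurable $\kappa$.*

**Proof.** For $E\subseteq U$ we have $\pi^UP(E)\le\pi P(E)/\pi(U)=\pi^U(E)$. Hence the positive part of $\pi^UP-\pi^U$ is carried by $U^c$ and has mass at most $\varepsilon$. The negative part has the same mass. □

The next result is a special case of Ethier and Kurtz (1986, Theorem 7.4.1).

**Proposition 1.** *Let $\beta$ and $\sigma$ be bounded and Lipschitz on $\mathbb R^d$. Let $(Z_{n,k})_k$ be bounded adapted sequences with increments $\Delta_k=Z_{n,k+1}-Z_{n,k}$ and with $Z_{n,0}\to z$. Write $\mathrm E_k$ and $\mathrm{Cov}_k$ for conditional moments given the past. Suppose that, for each $t_1$,*

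$$\sum_{k\le nt_1}\mathrm E\Big\{\big|\mathrm E_k\Delta_k-\tfrac1n\beta(Z_{n,k})\big|+\big|\mathrm{Cov}_k\Delta_k-\tfrac1n\sigma\sigma^{\mathrm T}(Z_{n,k})\big|+|\Delta_k|^4\Big\}\to0.$$

*Then $(Z_{n,\lfloor nt\rfloor})_{t\ge0}$ converges weakly in the Skorokhod space to the diffusion with drift $\beta$ and dispersion $\sigma$ started at $z$.*

We also use standard facts about a non-explosive diffusion on a connected manifold with a smooth elliptic generator $L$ (Ikeda and Watanabe 1989, Chapter V; Gilbarg and Trudinger 2001, Chapter 6). It has at most one invariant probability $\nu$, and $\nu$ has a positive density. If the manifold is compact, then $\nu$ exists and the law at time $t$ converges to $\nu$ uniformly in the starting point. In that case, for $\kappa\in C^3$ with $\int\kappa\,d\nu=0$, the equation $L\varphi=\kappa$ has a solution with $\|\varphi\|_{C^4}\le C\|\kappa\|_{C^3}$.

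### 2.2. Notation

We assume that

$$f_\theta(x)=q_{\psi(\theta)}(y)\,k_\theta(x\mid y).$$

Here $q_\psi$ is the density of $Y$, $k_\theta$ is the conditional density of $X$, and $\psi:\Theta\to\mathbb R^r$ is smooth, with $1\le r\le d$. Put $\psi_0=\psi(\theta_0)$, and let $A=D\psi$ be the Jacobian. Let $\mathcal M$ be a connected component of $\{\psi=\psi_0\}$. The missing data score is $s=\nabla_\theta\log k_\theta(x\mid y)$.

For a function $G(\theta,x)$ put

$$\langle G\rangle_n(\theta)=\frac1n\sum_{i=1}^n\mathrm E_\theta(G\mid Y=y_i),\qquad\langle G\rangle(\theta)=\mathrm E_{\theta_0}\{\mathrm E_\theta(G\mid Y)\}.$$

On $\mathcal M$ the second quantity is simply $\mathrm E_\theta G$. Define

$$V=-\langle\nabla^2\log f\rangle,\quad W=\langle ss^{\mathrm T}\rangle,\quad T=\langle\nabla^3\log f\rangle,\quad R=\langle\nabla^2\log f\otimes s\rangle.$$

The same expressions with $\langle\cdot\rangle_n$ are denoted $V_n,W_n,T_n,R_n$. On $\mathcal M$, the matrices $V$ and $W$ are the complete and the missing information. Arguments of multilinear forms are written in square brackets.

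### 2.3. Assumptions

The following three assumptions are in force throughout.

**Assumption O** (observed data). The matrix $A$ has rank $r$ on $\mathcal M$. The score of $q_\psi$ at $\psi_0$ has mean zero and non-singular variance $J=-\mathrm E_{\theta_0}\nabla^2\log q_{\psi_0}(Y)$. The log-likelihood $\ell_n(\psi)=n^{-1}\sum_i\log q_\psi(y_i)$ has a critical point $\hat\psi_n\to\psi_0$ almost surely, and $\sqrt n(\hat\psi_n-\psi_0)\xrightarrow{\mathscr D}N(0,J^{-1})$.

**Assumption S** (smoothness). The supports of $q_\psi$ and $k_\theta(\cdot\mid y)$ do not depend on the parameter, and their logarithms are infinitely differentiable in it. For compact $K\subset\Theta$ and $j\in\mathbb N$, let $H(x)$ be the supremum over $\theta\in K$ of the absolute values of the derivatives of orders $1,\dots,j$ of $\log k_\theta(x\mid y)$, and of $\log q_\psi(y)$ at $\psi=\psi(\theta)$. Then

$$\mathrm E_{\theta_0}\sup_{\theta\in K}\mathrm E_\theta(H(X)^p\mid Y)<\infty\quad\text{for all }p.$$

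The matrix $V$ is positive definite on $\mathcal M$.

**Assumption M** (M-step). For each compact $K\subseteq\mathcal M$ and each $\varepsilon>0$ there are a neighbourhood of $K$ and a constant $C$ with the following property. For almost every $y$-sequence, all large $n$ and all $\theta$ in the neighbourhood, an iteration from $\theta$ returns a local maximizer of $\tilde\ell$ within distance $\varepsilon$ of $\theta$, except with $\tilde P$-probability at most $Cn^{-2}$.

**Remark.** The proof of Lemma 2 constructs a strict local maximizer near $\theta$ without using Assumption M. The assumption therefore holds if the M-step returns the local maximizer nearest to $\theta$. It also holds if $\tilde\ell$ is concave in some smooth parametrization with convex range, as in a regular exponential family.

A third case is that $\theta$ is identifiable from $X$ and the M-step maximizes over a compact convex subset of $\Theta$ whose interior contains $\mathcal M$. For $\theta\in\mathcal M$, the continuous function $\langle\log f_{\theta'}-\log f_\theta\rangle(\theta)$ is minus a Kullback–Leibler divergence. It is therefore at most some $-c<0$ when $\theta$ is near $\mathcal M$ and $|\theta'-\theta|\ge\varepsilon$. Except with probability $O(n^{-2})$, the difference $\tilde\ell(\theta')-\tilde\ell(\theta)$ is uniformly within $c/2$ of this function. To see this, apply Rosenthal's inequality on a finite net and use the Lipschitz bound given by $H$.

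Let $G$ be a polynomial, with smooth coefficients, in the derivatives listed in Assumption S. The moment bounds justify differentiation under the integral sign, which gives

$$\partial_j\langle G\rangle=\langle\partial_jG+Gs_j\rangle,\tag{2}$$

and likewise for $\langle G\rangle_n$. Differentiating $\int k_\theta=1$ twice shows that

$$V=W+A^{\mathrm T}JA\quad\text{on }\mathcal M.\tag{3}$$

All derivatives of $\mathrm E_\theta(G\mid Y)$ have square integrable envelopes on compact sets. By the uniform law of large numbers, $\langle G\rangle_n\to\langle G\rangle$ almost surely with all derivatives, uniformly on compact sets. By Sobolev's inequality, the error is $O_P(n^{-1/2})$.

For a given compact set $K'$, let $\eta_n$ be the sum of $|\hat\psi_n-\psi_0|$, $|\nabla^2\ell_n(\psi_0)+J|$ and the $C^1(K')$-distances of $V_n,W_n,T_n,R_n$ from their limits. Then

$$\eta_n\to0\ \text{almost surely},\qquad\eta_n=O_P(n^{-1/2}).$$

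### 2.4. The limiting distributions

Put

$$B=AV^{-1}A^{\mathrm T},\quad\Lambda=\mathrm{Id}-BJ,\quad\Omega=AV^{-1}WV^{-1}A^{\mathrm T},\quad\Sigma=\sum_{j\ge0}\Lambda^j\Omega(\Lambda^{\mathrm T})^j.$$

On $\mathcal M$, the matrix $B$ is the asymptotic variance of the complete data estimator of $\psi$. By (3), $0<B\le J^{-1}$ there, so $\Lambda$ is a strict contraction in the norm defined by $J$. Fix an open neighbourhood $\Theta_0$ of $\mathcal M$ on which this persists, $V>0$ and $A$ has rank $r$, and which contains no other points of $\{\psi=\psi_0\}$.

On $\mathcal M$ we have $\Omega=B-BJB$, and summing the series gives

$$\Sigma=J^{-1}-(2J-JBJ)^{-1},\qquad0\le\Sigma\le\tfrac12J^{-1}.\tag{4}$$

For $\psi(\theta)=\theta$ this is the variance in (1).

On $\Theta_0$ define

$$\Pi=V^{-1}-V^{-1}A^{\mathrm T}B^{-1}AV^{-1},\quad\rho=\det(V+W)^{1/2},\quad b=\big\langle s\,s^{\mathrm T}(V+W)^{-1}s\big\rangle,\tag{5}$$

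and

$$L\varphi=\frac1{2\rho}\operatorname{div}(\rho\,\Pi\nabla\varphi)-\frac12\,b^{\mathrm T}\Pi\nabla\varphi.\tag{6}$$

The matrix $\Pi$ is non-negative definite with range $\ker A$. Its rank is constant, so $\Pi^{1/2}$ is smooth. Let $\beta$ be the vector obtained by applying $L$ to the coordinate functions. Then $L$ generates the diffusion $Z$ with drift $\beta$ and dispersion $\Pi^{1/2}$.

Since $A\Pi=0$ and $L\psi=0$, a path started on $\mathcal M$ stays there, and $L$ is elliptic on $\mathcal M$. We say that $Z$ *does not explode* if it cannot leave every compact subset of $\mathcal M$ in finite time. This is automatic when $\mathcal M$ is compact. If $r=d$, then $\mathcal M$ is a point and $Z$ is constant.

By the coarea formula, the first term of (6) is half the divergence on $\mathcal M$ with respect to the measure $\rho\det(AA^{\mathrm T})^{-1/2}d\mathrm{vol}$, where $\mathrm{vol}$ is Euclidean surface measure. Suppose that the tangential part of $b$ is the gradient of a function $\Phi$ on $\mathcal M$, as when $b=0$. Then $Z$ is reversible with respect to

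$$\exp(-\Phi)\left\{\frac{\det(V+W)}{\det(AA^{\mathrm T})}\right\}^{1/2}d\mathrm{vol}.\tag{7}$$

For compact $\mathcal M$, normalizing (7) gives the invariant probability.

## 3. Asymptotic results

In the proofs we make a linear change of $\psi$ so that $J=\mathrm{Id}$. This does not affect $L$. We also fix a $y$-sequence outside the null sets of Section 2.3.

### 3.1. One iteration

Let $K\subseteq\mathcal M$ be compact, and let $K'\subset\Theta_0$ be a compact neighbourhood of $K$. Put

$$w=w(\theta)=\psi(\theta)-\hat\psi_n,\qquad e=|w|+n^{-1/2}.$$

All bounds hold uniformly for $\theta$ near $K$ and for $n$ large. Their constants do not depend on the $y$-sequence, although the threshold for $n$ may. We write $O_*(a)$ for a random variable whose $L^p(\tilde P)$-norm is $O(a)$ for every $p$. Because $\psi$ is a submersion, a Lipschitz function that vanishes on $\mathcal M$ is $O(|\psi-\psi_0|)=O(e+\eta_n)$ near $K$.

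Simulate at $\theta$, and write

$$\nabla\tilde\ell(\theta)=\gamma_n+\xi,\qquad\nabla^2\tilde\ell(\theta)=-V_n+\zeta,$$

where $\xi$ is the average of the simulated scores $s$ and

$$\gamma_n=A^{\mathrm T}\nabla\ell_n(\psi(\theta))=-A^{\mathrm T}w+O(|w|^2+\eta_n|w|).\tag{8}$$

Both $\xi$ and $\zeta$ are centred, with $\tilde{\mathrm E}\xi\xi^{\mathrm T}=W_n/n$ and $\tilde{\mathrm E}(\zeta\otimes\xi)=R_n/n$. By Rosenthal's inequality, $\xi$, $\zeta$ and $\nabla^3\tilde\ell(\theta)-T_n$ are $O_*(n^{-1/2})$.

**Lemma 2.** *There are an open neighbourhood $\mathcal N$ of $K$ and a constant $\lambda<1$ with the following property. For $\theta\in\mathcal N$ there is a function $\delta$ of the simulated data such that the segment from $\theta$ to $\theta+\delta$ lies in $K'$ and, with $w'=w(\theta+\delta)$:*

*(i) the next iterate equals $\theta+\delta$, except with probability $O(n^{-2})$;*

*(ii) $\delta=\delta_1+V_n^{-1}\big(\zeta\delta_1+\tfrac12T_n[\delta_1,\delta_1,\cdot]\big)+O_*(e^3)$, where $\delta_1=V_n^{-1}(\gamma_n+\xi)=O_*(e)$;*

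*(iii) $w'=\Lambda w+AV_n^{-1}\xi+O(|w|^2+\eta_n|w|)+O_*(n^{-1})$;*

*(iv) $|w'|\le\lambda|w|+O_*(n^{-1/2})$, and $\tilde{\mathrm E}|w'|^p\le\lambda|w|^p+O(n^{-p/2})$ for each $p\ge1$.*

**Proof.** Choose $c>0$ with $V_n\ge2c\,\mathrm{Id}$ on $K'$. The third and fourth derivatives of $\tilde\ell$ on $K'$ are bounded by a multiple of $n^{-1}\sum_iH(\tilde X_i)$. Hence they are bounded by a constant $C_1$, except with probability $O(n^{-p})$ for every $p$.

Choose $\varepsilon\le c/(2C_1)$ so that $K'$ contains the closed $2\varepsilon$-neighbourhood of $K$. Take $\mathcal N$ inside the $\varepsilon$-neighbourhood of $K$, and so small that $|\gamma_n|\le c\varepsilon/4$ on it. Let $\mathcal E$ be the event that the bound $C_1$ holds, $|\zeta|\le c/2$ and $|\xi|\le c\varepsilon/8$. Its complement has probability $O(n^{-p})$ for every $p$.

On $\mathcal E$ we have $\nabla^2\tilde\ell\le-c\,\mathrm{Id}$ on the ball of radius $\varepsilon$ about $\theta$, and $|\nabla\tilde\ell(\theta)|<c\varepsilon/2$. So $\tilde\ell$ has exactly one critical point $\theta+\delta$ in this ball. It is a strict local maximizer, and $|\delta|\le|\gamma_n+\xi|/c$. Put $\delta=0$ off $\mathcal E$. Assumption M gives (i), after shrinking $\mathcal N$.

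Taylor expansion of $\nabla\tilde\ell(\theta+\delta)=0$ on $\mathcal E$, together with the bound on $\tilde P(\mathcal E^c)$, gives

$$V_n\delta=\gamma_n+\xi+\zeta\delta+\tfrac12T_n[\delta,\delta,\cdot]+O_*(e^3).$$

Thus $\delta=\delta_1+O_*(e^2)$, and substituting this back proves (ii).

On $\mathcal E$ we also have $\delta=\delta_1+O(|w|^2+|\xi|^2+|\zeta|^2)$ and $w'=w+A\delta+O(|\delta|^2)$. With (8), this proves (iii).

Finally, $\sup_{K'}\|\Lambda\|<1$, so (iii) gives the first claim of (iv) when $\mathcal N$ is small enough. The second follows from the inequality $(\lambda a+a')^p\le\lambda a^p+(1-\lambda)^{1-p}a'^p$. □

The terms in $w$ in the mean increment of a function $\varphi$ are at least as large as the drift we are looking for. The next lemma removes them by correcting $\varphi$. The linear correction has to be built from the data, since an error of order $\eta_n|w|$ would not be negligible.

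**Lemma 3.** *For $\varphi\in C^4(\Theta_0)$ there are functions $\varphi_n=\varphi+O(|w|)$ on $K'$ such that, for $\theta\in\mathcal N$,*

$$\tilde{\mathrm E}\varphi_n(\theta+\delta)-\varphi_n(\theta)=n^{-1}L\varphi(\theta)+O(e^3+\eta_ne^2),\tag{9}$$

$$\varphi_n(\theta+\delta)-\varphi_n(\theta)=\xi^{\mathrm T}\Pi_n\nabla\varphi+O_*(e^2).\tag{10}$$

*Here $\Pi_n$ is $\Pi$ computed from $V_n$. The constants are proportional to $\|\varphi\|_{C^4(K')}$.*

**Proof.** *The linear correction.* Put

$$B_n=AV_n^{-1}A^{\mathrm T},\qquad\alpha_n=B_n^{-1}AV_n^{-1}\nabla\varphi,\qquad\tau_n=\Pi_n\nabla\varphi,$$

and let $\alpha$ and $\tau$ be the versions computed from $V$. The functions $\varphi_n^1=\varphi-\alpha_n^{\mathrm T}w$ are bounded in $C^3(K')$, and

$$\nabla\varphi_n^1=V_n\tau_n-(D\alpha_n)^{\mathrm T}w,\qquad\nabla^2\varphi_n^1=D(V\tau)-(D\alpha)^{\mathrm T}A+O(e+\eta_n).$$

Since $A\tau_n=0$, the first equality in (8) gives $\tau_n^{\mathrm T}\gamma_n=0$ exactly. Put

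$$S=\tfrac12\big\{D(V\tau)-(D\alpha)^{\mathrm T}A+T[\tau,\cdot,\cdot]\big\}.$$

Lemma 2(ii) and Taylor's formula now yield

$$\varphi_n^1(\theta+\delta)-\varphi_n^1(\theta)=\tau_n^{\mathrm T}\xi-w^{\mathrm T}(D\alpha)\delta_1+\tau^{\mathrm T}\zeta\delta_1+\delta_1^{\mathrm T}S\delta_1+O_*(e^3+\eta_ne^2).\tag{11}$$

By (8), the expectation of (11) is $w^{\mathrm T}Qw+c_0/n+O(e^3+\eta_ne^2)$. Here the symmetric matrix $Q(\theta)$ and the scalar $c_0(\theta)$ are the Lipschitz functions defined by

$$w^{\mathrm T}Qw=w^{\mathrm T}(D\alpha)V^{-1}A^{\mathrm T}w+w^{\mathrm T}AV^{-1}SV^{-1}A^{\mathrm T}w,$$

$$c_0=\operatorname{tr}(SV^{-1}WV^{-1})+\operatorname{tr}(V^{-1}R[\tau,\cdot,\cdot]).$$

*The quadratic correction.* Put $\Gamma=\sum_{j\ge0}(\Lambda^{\mathrm T})^jQ\Lambda^j$. This function is Lipschitz, and it satisfies $\Gamma-\Lambda^{\mathrm T}\Gamma\Lambda=Q$ and $\operatorname{tr}(\Gamma\Omega)=\operatorname{tr}(Q\Sigma)$. By Lemma 2(iii),

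$$\tilde{\mathrm E}\{w'^{\mathrm T}\Gamma(\theta+\delta)w'\}-w^{\mathrm T}\Gamma(\theta)w=-w^{\mathrm T}Qw+n^{-1}\operatorname{tr}(Q\Sigma)+O(e^3+\eta_ne^2).$$

Hence $\varphi_n=\varphi_n^1+w^{\mathrm T}\Gamma w$ satisfies (10), and it satisfies (9) with $c_0+\operatorname{tr}(Q\Sigma)$ in place of $L\varphi$. Both of these functions are Lipschitz, so it remains to show that they agree on $\mathcal M$.

*The generator.* At a point of $\mathcal M$, choose a $V$-orthonormal basis $u_1,\dots,u_d$ with $Wu_j=\lambda_jVu_j$. Put $\omega_j=\lambda_j/(1+\lambda_j)$. By (3), the vectors $Au_j$ are orthogonal with squared lengths $1-\lambda_j$, and $V^{-1}A^{\mathrm T}Au_j=(1-\lambda_j)u_j$. Then (4) reads

$$\Sigma=\sum_{j:\lambda_j<1}\frac{\omega_j}{1-\lambda_j}(Au_j)(Au_j)^{\mathrm T}.$$

Consequently, with sums over all $j$,

$$\operatorname{tr}(Q\Sigma)=\sum_j\omega_j\big\{(Au_j)^{\mathrm T}(D\alpha)u_j+(1-\lambda_j)u_j^{\mathrm T}Su_j\big\},$$

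$$c_0=\sum_j\big\{\lambda_ju_j^{\mathrm T}Su_j+R[\tau,u_j,u_j]\big\}.$$

As $\omega_j(1-\lambda_j)+\lambda_j=2\omega_j$, the terms in $D\alpha$ cancel in the sum, leaving

$$c_0+\operatorname{tr}(Q\Sigma)=\sum_j\Big\{\omega_j\big(u_j^{\mathrm T}D(V\tau)u_j+T[\tau,u_j,u_j]\big)+R[\tau,u_j,u_j]\Big\}.$$

Since $\mathrm E_\theta(s\mid Y)=0$, we may replace $\log f$ by $\log k$ in the definition of $R$. The rule (2) then gives, for a fixed vector $u$,

$$(\partial_uV)[\tau,u]=-T[\tau,u,u]-R[\tau,u,u],$$

$$(\partial_\tau W)[u,u]=2R[\tau,u,u]+\langle(\tau^{\mathrm T}s)(u^{\mathrm T}s)^2\rangle.$$

For a matrix field $M$, let $\mathcal DM=\partial_\tau M+M\,D\tau+(D\tau)^{\mathrm T}M$ be its Lie derivative along $\tau$. We use the first identity, then the second together with $(V+W)^{-1}=\sum_j(1+\lambda_j)^{-1}u_ju_j^{\mathrm T}$. This gives

$$c_0+\operatorname{tr}(Q\Sigma)=\sum_j\frac{u_j^{\mathrm T}W(D\tau)u_j+R[\tau,u_j,u_j]}{1+\lambda_j}=\frac12\operatorname{tr}\{(V+W)^{-1}\mathcal DW\}-\frac12b^{\mathrm T}\tau.$$

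Differentiating $A\tau=0$ gives $\partial_\tau A+A\,D\tau=0$, so $\mathcal D(A^{\mathrm T}A)=0$. Since $\tau$ is tangent to $\mathcal M$, (3) implies $\mathcal DV=\mathcal DW$ on $\mathcal M$. Therefore

$$\operatorname{tr}\{(V+W)^{-1}\mathcal DW\}=\tfrac12\operatorname{tr}\{(V+W)^{-1}\mathcal D(V+W)\}=\partial_\tau\log\rho+\operatorname{div}\tau.$$

This proves that $c_0+\operatorname{tr}(Q\Sigma)=L\varphi$ on $\mathcal M$. □

We turn to the identified part. Let $\mathcal G$ be the class of functions $g(\theta,v)$ on $\mathbb R^d\times\mathbb R^r$ whose partial derivatives of orders $0,\dots,6$ are bounded by one. This class determines weak convergence. Let $\Xi$ be standard normal in $\mathbb R^r$, and put $\Sigma_j=\sum_{i<j}\Lambda^i\Omega(\Lambda^{\mathrm T})^i$. Define

$$\bar g(\theta)=\mathrm Eg(\theta,\Sigma^{1/2}\Xi),\qquad g_j(\theta,v)=\mathrm Eg(\theta,\Lambda^jv+\Sigma_j^{1/2}\Xi)-\bar g(\theta),$$

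with all matrices evaluated at $\theta$. In particular, $g_0=g-\bar g$.

**Lemma 4.** *There are $C$ and $\bar\lambda<1$ such that, for all $g\in\mathcal G$ and $j\ge0$, we have $\|\bar g\|_{C^3(K')}\le C$ and $|g_j(\theta,v)|\le C\bar\lambda^j(1+|v|)$ for $\theta\in K'$. For $\theta\in\mathcal N$ and $v=\sqrt n\,w$,*

$$\big|\tilde{\mathrm E}g_j(\theta+\delta,\sqrt n\,w')-g_{j+1}(\theta,v)\big|\le C\bar\lambda^j(n^{-1/2}+\eta_n)(1+|v|)^2.$$

**Proof.** The derivative of a normal expectation with respect to the covariance matrix is half the expected Hessian of the integrand. This also holds at singular covariances, and it gives the bound on $\bar g$.

Take $\bar\lambda$ between $\sup_{K'}\|\Lambda\|$ and $1$. Then $\Lambda^j$, $\Sigma-\Sigma_j$ and their first derivatives are $O(\bar\lambda^j)$. Interpolating linearly between the means and between the covariances gives $|g_j|+|\nabla_\theta g_j|\le C\bar\lambda^j(1+|v|)$. The $v$-derivatives of $g_j$ of orders one to three are $O(\bar\lambda^j)$.

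Note that $e=n^{-1/2}(1+|v|)$. We make four replacements in $\tilde{\mathrm E}g_j(\theta+\delta,\sqrt n\,w')$, and state their costs in units of $C\bar\lambda^j$.

1. Replace $\theta+\delta$ by $\theta$, at cost $e(1+|v|)$.
2. Replace $\sqrt n\,w'$ by $\Lambda v+\sqrt nAV_n^{-1}\xi$. By Lemma 2(iii), the cost is $\sqrt n(e^2+\eta_ne)$.
3. Replace the $n$ independent summands of $\xi$ by normal vectors with the same covariances. By Lindeberg's argument, the cost is $n^{-1/2}$.
4. Replace the resulting covariance by $\Omega$, at cost $\eta_n$.

The result is $\mathrm Eg_j(\theta,\Lambda v+\Omega^{1/2}\Xi)=g_{j+1}(\theta,v)$. □

### 3.2. Convergence to a diffusion

**Theorem 1.** *Suppose that Assumptions O, S and M hold and that $Z$ does not explode. For almost every $y$-sequence the following holds conditionally on $y$, whenever $\tilde\theta_n(0)$ converges in distribution to a probability $\mu$ on $\mathcal M$. Let $Z_0\sim\mu$.*

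*(i) The process $(\tilde\theta_n(\lfloor nt\rfloor))_{t\ge0}$ converges weakly to $Z$ in the Skorokhod space.*

*(ii) If $k_n/n\to t\in[0,\infty)$ and $k_n/\log n\to\infty$, then, with $\Xi$ independent of $Z$,*

$$\big(\tilde\theta_n(k_n),\ \sqrt n\{\psi(\tilde\theta_n(k_n))-\hat\psi_n\}\big)\xrightarrow{\mathscr D}\big(Z_t,\ \Sigma(Z_t)^{1/2}\Xi\big).$$

**Proof.** By Skorokhod's representation and dominated convergence, it suffices to consider non-random starting values that converge to some $z\in\mathcal M$. Fix $t_1$ and $\varepsilon\in(0,1)$. Choose a compact $K\subseteq\mathcal M$ that contains the path of $Z$ on $[0,t_1]$ with probability greater than $1-\varepsilon$.

Take $\mathcal N$ from Lemma 2. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $\mathcal N$, and equal to one on an open set $\mathcal N_1\supset K$. Define an auxiliary chain $(\vartheta_k)$ with the same starting value. From $\vartheta$ it moves to $\vartheta+\delta$ with probability $\chi(\vartheta)^2$, and otherwise it stays where it is. This chain never leaves $K'$.

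Write $\chi_k,w_k,e_k$ for the values at $\vartheta_k$, and note that $w_0\to0$. By Lemma 2(iv),

$$\tilde{\mathrm E}_k|w_{k+1}|^p\le|w_k|^p-(1-\lambda)\chi_k^2|w_k|^p+Cn^{-p/2}.$$

Summing over $k$ gives

$$\sum_{k\le nt_1}\tilde{\mathrm E}\chi_k^2e_k^p\le C(|w_0|^p+n^{1-p/2}),\qquad p=2,3,4.\tag{12}$$

Also, $|w_k|^4+C(nt_1-k)n^{-2}$ is a non-negative supermartingale for $k\le nt_1$. Hence $\max_{k\le nt_1}|w_k|\to0$ in probability.

Apply Lemma 3 to the $d$ coordinate functions, and let $Z_{n,k}$ be the vector of corrected coordinates of $\vartheta_k$. Then $Z_{n,k}=\vartheta_k+O(|w_k|)$. By (3), $\Pi W\Pi=\Pi$ on $\mathcal M$. So (9) and (10) give, for the increments $\Delta_k$ of $Z_{n,k}$,

$$\begin{aligned}\tilde{\mathrm E}_k\Delta_k&=\chi_k^2\{n^{-1}\beta(\vartheta_k)+O(e_k^3+\eta_ne_k^2)\},\\ \mathrm{Cov}_k\Delta_k&=\chi_k^2\{n^{-1}\Pi(\vartheta_k)+O(e_k^3+\eta_ne_k^2)\},\\ \tilde{\mathrm E}_k|\Delta_k|^4&=\chi_k^2\,O(e_k^4).\end{aligned}$$

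By (12), the sums of the error terms tend to zero in mean. Evaluating the Lipschitz functions $\chi^2\beta$ and $\chi^2\Pi$ at $Z_{n,k}$ instead of $\vartheta_k$ costs $O(n^{-1}\sum_{k\le nt_1}\tilde{\mathrm E}|w_k|)=o(1)$. Proposition 1 shows that $(\vartheta_{\lfloor nt\rfloor})$ converges to the diffusion with coefficients $\chi^2\beta$ and $\chi\Pi^{1/2}$. That diffusion agrees with $Z$ until it leaves $\mathcal N_1$.

Let $k^*$ be the first time that $\vartheta_k\notin\mathcal N_1$. By the portmanteau theorem, $\limsup\tilde P(k^*\le nt_1)\le\varepsilon$. By Lemma 2(i), the auxiliary chain can be coupled with the StEM chain so that they agree up to time $\min(k^*,nt_1)$, except with probability $O(1/n)$. As $t_1$ and $\varepsilon$ are arbitrary, (i) follows.

For (ii), take $t_1>t$ and $g\in\mathcal G$. Multiply $g$ by a smooth function of $\theta$ that takes values in $[0,1]$, equals one on $K$ and is supported in $\mathcal N_1$. By (i), this changes each of the two expectations being compared by at most $\varepsilon+o(1)$. Lemma 4 still applies, with a larger constant, and now every $g_j$ vanishes for $\theta\notin\mathcal N_1$.

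Iterating Lemma 2(iv) gives

$$\tilde{\mathrm E}(|w_k|^4;\,k^*\ge k)\le C(\lambda^k+n^{-2}).\tag{13}$$

Put

$$E_j=\tilde{\mathrm E}\{g_j(\vartheta_{k_n-j},\sqrt n\,w_{k_n-j});\ k^*>k_n-j\}.$$

Since $g_j$ vanishes at time $k^*$, the event here may be replaced by $\{k^*>k_n-j-1\}$. Lemma 4 and (13) then give $E_j=E_{j+1}+o(1)$ and $\limsup_n|E_j|\le C\bar\lambda^j$ for each fixed $j$. Hence $E_0\to0$.

By the coupling, the expectation of $g-\bar g$ under the StEM chain at time $k_n$ is at most $2\varepsilon+o(1)$ in absolute value. By (i), $\tilde{\mathrm E}\bar g(\tilde\theta_n(k_n))\to\mathrm E\bar g(Z_t)$. Letting $\varepsilon\to0$ proves (ii). □

### 3.3. The stationary distribution

Let $\tilde\theta_n$ be drawn from any stationary distribution $\pi_n$ of the chain, chosen measurably in the data. Call $(\pi_n)$ *consistent for $\mathcal M$* if it is tight in $\Theta$ and all its limit points are concentrated on $\mathcal M$. No rescaling is involved. For compact $\mathcal M$ it means that $\operatorname{dist}(\tilde\theta_n,\mathcal M)\to0$ in probability.

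**Theorem 2.** *Suppose that Assumptions O, S and M hold.*

*(i) Suppose that $Z$ does not explode and that $(\pi_n)$ is consistent for $\mathcal M$ for almost every $y$-sequence. Then $Z$ has a unique invariant probability $\nu$. Let $Z_\infty\sim\nu$ be independent of $\Xi$. For almost every $y$-sequence and conditionally on $y$,*

$$\big(\tilde\theta_n,\ \sqrt n\{\psi(\tilde\theta_n)-\hat\psi_n\}\big)\xrightarrow{\mathscr D}\big(Z_\infty,\ \Sigma(Z_\infty)^{1/2}\Xi\big).\tag{14}$$

*Unconditionally,*

$$\big(\tilde\theta_n,\ \sqrt n\{\psi(\tilde\theta_n)-\psi_0\}\big)\xrightarrow{\mathscr D}\big(Z_\infty,\ \{J^{-1}+\Sigma(Z_\infty)\}^{1/2}\Xi\big).\tag{15}$$

*(ii) Suppose instead that $\mathcal M$ is compact, and let $\nu$ be the invariant probability of $Z$. There are a neighbourhood $U$ of $\mathcal M$ and a constant $C$ with the following property. For almost every $y$-sequence and all large $n$, every stationary distribution with $\pi_n(U)>0$ satisfies*

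$$\sup_{g\in\mathcal G}\left|\tilde{\mathrm E}\Big[g\big(\tilde\theta_n,\sqrt n\{\psi(\tilde\theta_n)-\hat\psi_n\}\big)\,\Big|\,\tilde\theta_n\in U\Big]-\int\bar g\,d\nu\right|\le C(n^{-1/2}+\eta_n).\tag{16}$$

*The right-hand side tends to zero almost surely and is $O_P(n^{-1/2})$.*

**Proof.** (i) Take a subsequence along which $\pi_n\to\mu$, and start the chain from $\pi_n$. Theorem 1(i) applies along this subsequence and shows that $\mu$ is invariant for $Z$. So $\nu$ exists, and $\mu=\nu$ by uniqueness. Thus $\pi_n\to\nu$, and Theorem 1(ii) with $k_n=n$ gives (14).

The conditional characteristic function of the left-hand side of (14) converges almost surely to a non-random limit. By dominated convergence, that pair is asymptotically independent of $\sqrt n(\hat\psi_n-\psi_0)$. This gives (15).

(ii) Apply Lemma 2 with $K=\mathcal M$. By compactness, the set

$$U=\{\theta\in K':|\psi(\theta)-\psi_0|<\varepsilon_0\}$$

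is contained in $\mathcal N$ when $\varepsilon_0$ is small. For $\theta\in U$, Lemma 2(iv) gives

$$|\psi(\theta+\delta)-\psi_0|\le\lambda\varepsilon_0+2\eta_n+O_*(n^{-1/2}).$$

With Lemma 2(i), this shows that an iteration leaves $U$ with probability $O(n^{-2})$, uniformly in $\theta\in U$. Lemmas 1 and 2(i) therefore give, for every bounded measurable $\kappa$ on $K'$,

$$\left|\int\{\tilde{\mathrm E}\kappa(\theta+\delta)-\kappa(\theta)\}\,\pi_n^U(d\theta)\right|\le Cn^{-2}\sup_{K'}|\kappa|.\tag{17}$$

We use (17) three times.

First take $\kappa=|w|^4$. Lemma 2(iv) gives $(1-\lambda)\int|w|^4d\pi_n^U\le Cn^{-2}$, so

$$\int e^4\,d\pi_n^U\le Cn^{-2}.\tag{18}$$

Next take $\kappa=g_j(\theta,\sqrt n\,w)$, which is bounded by $C\bar\lambda^j\sqrt n$. By Lemma 4 and (18), the $\pi_n^U$-integrals of $g_j$ and $g_{j+1}$ differ by at most $C\bar\lambda^j(n^{-1/2}+\eta_n)$. These integrals tend to zero as $j\to\infty$. Summing over $j$ gives

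$$\left|\int\{g(\theta,\sqrt n\,w)-\bar g(\theta)\}\,d\pi_n^U\right|\le C(n^{-1/2}+\eta_n).\tag{19}$$

Finally, solve $L\varphi=\bar g-\int\bar g\,d\nu$ on $\mathcal M$, and extend $\varphi$ to $\Theta_0$ by means of a tubular neighbourhood. The $C^4$-norm of $\varphi$ is bounded uniformly in $g$. Taking $\kappa=\varphi_n$ in (17), and using (9) and (18), we get

$$\left|\int L\varphi\,d\pi_n^U\right|\le Cn\int(e^3+\eta_ne^2)\,d\pi_n^U+Cn^{-1}\le C(n^{-1/2}+\eta_n).$$

The function $L\varphi-\bar g+\int\bar g\,d\nu$ is Lipschitz and vanishes on $\mathcal M$, so it is $O(e+\eta_n)$ on $U$. Hence $\int\bar g\,d\pi_n^U$ is within $C(n^{-1/2}+\eta_n)$ of $\int\bar g\,d\nu$. Together with (19), this proves (16). □

**Remark.** For compact $\mathcal M$, (14) holds if and only if $\pi_n(U)\to1$. Taking $\psi(\theta)=\theta$, we see that in an identified model (1) is equivalent to consistency of $\tilde\theta_n$. Nielsen's sufficient condition for tightness (his Proposition 3) requires a global contraction of the EM map. No such condition enters (16), which remains true when the likelihood has other local maxima.

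### 3.4. Two examples

**Example 1: a non-normal limit.** Let $\Theta=\mathbb R^2$ and $\psi(\theta)=\theta_1^2+2\theta_2^2$, with $\psi_0>1/2$. The complete data are an observed $Y\sim N(\psi(\theta),1)$ and an independent, unobserved $N(\theta,\mathrm{Id})$ vector. Then $\mathcal M$ is an ellipse, $\hat\psi_n=\bar y$ and $J=1$. Assumptions O and S are immediate.

The next iterate $\theta'$ minimizes $(\psi(\theta')-\bar y)^2+|\theta'-x|^2$, where $x=\theta+\xi$ and $\xi\sim N(0,\mathrm{Id}/n)$. Write $w'=\psi(\theta')-\bar y$. Comparison with the value at $x$ gives

$$w'^2+|\theta'-x|^2\le(\psi(x)-\bar y)^2,\tag{20}$$

which implies Assumption M.

The first-order condition is $\theta'-x=-w'\nabla\psi(\theta')$. The second-order condition, in a direction orthogonal to $\nabla\psi(\theta')$, gives $w'\ge-1/2$. Hence

$$|\nabla\psi(\theta')|^2\ge4\psi(\theta')\ge4\bar y-2\ge c>0$$

for large $n$. Now (20) yields

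$$(1+c)\,\tilde{\mathrm E}w'^2\le\tilde{\mathrm E}(\psi(x)-\bar y)^2\le w^2+C(1+w^2)/n.$$

Compact sets are small, because $x$ has a positive normal density. So the chain is geometrically ergodic for large $n$ (Meyn and Tweedie 1993, Theorem 15.0.1), and $\int w^2d\pi_n=O(1/n)$. Both parts of Theorem 2 apply.

On $\mathcal M$ we have $V=\mathrm{Id}+\nabla\psi\nabla\psi^{\mathrm T}$, $W=\mathrm{Id}$ and $b=0$. By (4) and (7),

$$\Sigma=\frac1{2+|\nabla\psi|^2},\qquad d\nu\propto\Big(1+\frac2{|\nabla\psi|^2}\Big)^{1/2}d\mathrm{vol}.$$

On the ellipse, $|\nabla\psi|^2$ ranges over $[4\psi_0,8\psi_0]$. Thus the chain is ergodic and its identified part is $\sqrt n$-tight, but the limit is a non-degenerate scale mixture of normals.

**Example 2: two variance components.** Let $X=(X^{(1)},X^{(2)})$ have independent $N(0,\theta_1)$ and $N(0,\theta_2)$ coordinates, and observe $Y=X^{(1)}+X^{(2)}$. Take $\psi=\theta_1+\theta_2$ and $\psi_0=1$. The complete data model is a regular exponential family, and the assumptions hold.

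Parametrize $\mathcal M$ by $(z,1-z)$, $0<z<1$. Put $p=z(1-z)$ and $p'=1-2z$. Here $J=1/2$ and $B=2(1-2p)$, so $\Sigma=4p/(1+2p)$.

The vectors $\tau=(1,-1)$ and $u=(z^2,(1-z)^2)$ are eigenvectors of $V^{-1}W$, with eigenvalues $1$ and $2p$. Their squared $V$-lengths are $(1-2p)/(2p^2)$ and $(1-2p)/2$. Also $\rho\propto(1+2p)^{1/2}/p$. The variable $\epsilon=X^{(1)}-zY$ is $N(0,p)$ and independent of $Y$, and

$$\tau^{\mathrm T}s=\frac{Y\epsilon}p+\frac{p'(\epsilon^2-p)}{2p^2},\qquad u^{\mathrm T}s=-p'Y\epsilon+\epsilon^2-p.$$

Hence $\mathrm E(\tau^{\mathrm T}s)^3=p'(1-p)/p^3$ and $\mathrm E(\tau^{\mathrm T}s)(u^{\mathrm T}s)^2=p'(1-4p)$. It follows that

$$b^{\mathrm T}\tau=p'\Big(\frac1p+\frac3{1+2p}\Big),\qquad L\varphi=p^2(1+2p)\,\frac d{dz}\Big(\frac{\varphi'}{1-4p^2}\Big).$$

The drift and dispersion are Lipschitz on $[0,1]$ and vanish at the end-points. So $Z$ does not explode, and Theorem 1 applies.

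The scale function $\int_0^z\{1-4x^2(1-x)^2\}\,dx$ is bounded. Therefore $Z_t$ converges almost surely to $0$ or $1$: in the limit process, one component eventually takes all the variance. There is no invariant probability, so by Theorem 2(i) the algorithm has no sequence of stationary distributions that is almost surely consistent for $\mathcal M$.

## 4. Estimation

The mixture in (15) does not prevent standard inference, provided the variance is evaluated at the current iterate.

**Corollary 1.** *Under the assumptions of Theorem 2(i), $\sqrt n\{\psi(\tilde\theta_n)-\psi_0\}$ is asymptotically normal if and only if $B$ is constant on $\mathcal M$. Whether or not $B$ is constant,*

$$\{J^{-1}+\Sigma(\tilde\theta_n)\}^{-1/2}\sqrt n\{\psi(\tilde\theta_n)-\psi_0\}\xrightarrow{\mathscr D}N(0,\mathrm{Id}).$$

**Proof.** The display follows from (15) by continuous mapping. For $a\in\mathbb R^r$, the fourth cumulant of the limit in direction $a$ is $3\operatorname{var}\{a^{\mathrm T}\Sigma(Z_\infty)a\}$. So the limit is normal if and only if $\Sigma$ is $\nu$-almost surely constant. Now $\Sigma$ is continuous, $\nu$ has full support, and by (4) the matrices $\Sigma$ and $B$ determine each other. □

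In practice $\Sigma(\tilde\theta_n)$ may be computed from (4), using $V_n(\tilde\theta_n)$ and a consistent estimate of $J$. By (4), Nielsen's bound of 50% on the inflation of the variance holds for every component of the mixture.

The limit is also reached by a finite run, without reference to a stationary distribution.

**Corollary 2.** *Suppose that Assumptions O, S and M hold and that $\mathcal M$ is compact. Let $\tilde\theta_n(0)\in U$, $k_n/n\to\infty$ and $k_n/n^2\to0$. Then (14) and (15) hold with $\tilde\theta_n(k_n)$ in place of $\tilde\theta_n$.*

**Proof.** The chain stays in $U$ for $k_n$ iterations with probability $1-O(k_n/n^2)$. Fix $t>0$. As in (13), $w\to0$ in probability at time $k_n-\lfloor nt\rfloor$. The laws at that time are therefore tight, with limit points on $\mathcal M$.

By Theorem 1(ii), every limit point at time $k_n$ is the law of $(Z_t,\Sigma(Z_t)^{1/2}\Xi)$ for some initial law on $\mathcal M$. Letting $t\to\infty$ and using the uniform convergence to $\nu$ gives (14). Then (15) follows as before. □

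When $r<d$, order $n$ iterations are necessary. By Theorem 1(i), a chain started at $z\in\mathcal M$ still converges to $z$ after $o(n)$ iterations, whereas $\nu$ has no atoms. For $\log n\ll k_n\ll n$, Theorem 1(ii) gives the normal limit $N(0,\Sigma(z))$. This is the range in which linearization at a single point is accurate, and the variance there is determined by the starting point.

Using a fixed number $m$ of simulations per observation amounts to repeating each $y_i$ $m$ times. This leaves $\hat\psi_n$ and all the averages $\langle G\rangle_n$ unchanged. If Assumption M holds for the repeated sample, our conditional results therefore hold with $mn$ in place of $n$. The simulation variance of $\psi$ is divided by $m$ and the diffusion is slowed by the factor $m$, but $\nu$ is the same.

## 5. Concluding remarks

The spread of the StEM iterates along $\mathcal M$ is sometimes used to display the parameter values compatible with the data (Diebolt and Ip 1996). Formula (7) shows that this spread carries a weighting of its own. When $b=0$, it is the volume element of $V+W$ conditioned on $\psi=\psi_0$, an analogue of Jeffreys' prior. Example 2 shows that the iterates may also move towards the boundary of the model.

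Several questions remain open here. We have not given general conditions for consistency of the stationary distributions, which depends on the likelihood far from $\mathcal M$. The rank condition excludes singular level sets, such as those of overfitted mixtures. Explosive diffusions would require an analysis at the boundary. Finally, the rate (16) is proved only for compact $\mathcal M$ and smooth test functions.

## References

Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018) Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.*, **28**, 2966–3001.

Braverman, A. and Dai, J.G. (2017) Stein's method for steady-state diffusion approximations of M/Ph/n+M systems. *Ann. Appl. Probab.*, **27**, 550–581.

Celeux, G. and Diebolt, J. (1986) The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, **2**, 73–82.

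Celeux, G. and Diebolt, J. (1993) Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. *Comm. Statist. Stochastic Models*, **9**, 599–613.

Diebolt, J. and Ip, E.H.S. (1996) Stochastic EM: method and application. In W.R. Gilks, S. Richardson and D.J. Spiegelhalter (eds), *Markov Chain Monte Carlo in Practice*. London: Chapman & Hall.

Ethier, S.N. and Kurtz, T.G. (1986) *Markov Processes: Characterization and Convergence*. New York: Wiley.

Ethier, S.N. and Nagylaki, T. (1980) Diffusion approximations of Markov chains with two time scales and applications to population genetics. *Adv. Appl. Probab.*, **12**, 14–49.

Gilbarg, D. and Trudinger, N.S. (2001) *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer-Verlag.

Ikeda, N. and Watanabe, S. (1989) *Stochastic Differential Equations and Diffusion Processes*, 2nd edn. Amsterdam: North-Holland.

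Katzenberger, G.S. (1991) Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, **19**, 1587–1628.

Kim, D.S. (2026) A stochastic EM algorithm with sampling-importance resampling for missing data in regression with nonlinear predictors. arXiv:2609.23747.

Kushner, H.J. (1984) *Approximation and Weak Convergence Methods for Random Processes*. Cambridge, MA: MIT Press.

Li, X. and Wu, W.B. (2026) Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595.

Li, Z., Wang, T. and Arora, S. (2022) What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*.

Mallik, K. (2026) Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. New York: Springer-Verlag.

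Nielsen, S.F. (2000) The stochastic EM algorithm: Estimation and asymptotic results. *Bernoulli*, **6**, 457–489.

Shalova, A., Schlichting, A. and Peletier, M. (2024) Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.

Svensson, I. and Sjöstedt-de Luna, S. (2010) Asymptotic properties of a stochastic EM algorithm for mixtures with censored data. *J. Statist. Plann. Inference*, **140**, 111–127.

Wang, N. and Robins, J.M. (1998) Large-sample theory for parametric multiple imputation procedures. *Biometrika*, **85**, 935–948.
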